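# The Sample Size Needed to Certify Gaussian PCA: An Instance-Optimal Sequential Procedure without Gap Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian observations arrive sequentially. Sampling should stop once $k$ components are guaranteed, with probability $1-\alpha$, to capture a fraction $1-\varepsilon$ of the variance captured by the best $k$. For fixed $k$, $\varepsilon\le1/2$ and $\alpha/\varepsilon$ sufficiently small, we determine the expected sample size that this guarantee requires, for every spectrum and in every dimension. No eigengap or effective-rank condition is imposed. A rule based on the sample eigenvalues matches every valid sequential procedure, on average over the eigenvectors, up to a constant factor and an additive $O(\log(1/\alpha))$. The leading constant is exact when $\alpha/\varepsilon\to0$ and an explicit sample size $n_\star$ dominates a confidence term of order at most $\varepsilon^{-2}\log(1/\alpha)$. The size $n_\star$ can far exceed that of the population oracle. It is obtained by raising to the detection threshold every leading eigenvalue that lies below it, and we show that no valid procedure avoids this cost.

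## 1. Introduction

Principal component analysis (PCA) replaces $p$ measurements by $k$ linear combinations. The replacement is useful to the extent that it preserves the variance of future observations. When observations are expensive, an investigator would like to stop as soon as the sample components are known to be nearly as good as the population components. How long this takes depends on the covariance spectrum, which is unknown.

Sarkar, Rayapolu and Chattopadhyay (2026), building on Chattopadhyay and Banerjee (2022), approach this question through the criterion $A\xi/n+cn$, where $\xi$ is the residual variance and $c$ the cost of an observation. They study a three-stage rule that tracks the sample size of an oracle who knows the spectrum. Their conditions bound the effective rank and, for second-order results, require an eigengap. Their criterion is also a proxy: it does not measure the variance lost by using estimated components. We work with that loss itself and ask what the best possible stopping rule is for an arbitrary spectrum.

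Three bodies of work bear on the question. The first describes PCA at a fixed sample size. Reiß and Wahl (2020) and El Hanchi, Erdogdu and Maddison (2025) bound its excess reconstruction error in terms of population quantities. Exact limits in spiked models go back to Baik, Ben Arous and Péché (2005), Paul (2007) and Bai and Yao (2012). Bandeira et al. (2024) give nonasymptotic phase transitions, and the preprint arXiv:2612.16989 finds the reconstruction risk of a separated leading subspace. The statistics used below are regularized versions of the eigenvalue estimator of Mestre (2008) and the variance formula of Ledoit and Péché (2011). A stopping rule needs them to be accurate uniformly over all spectra, including tied and critical ones.

The second concerns streaming PCA. Gap-free rates appear in Allen-Zhu and Li (2017) and Gu et al. (2026). Time-uniform bounds for Oja's algorithm appear in Pham, Rinaldo and Sarkar (2025) and Bonnerjee and Ramdas (2026). These results give worst-case rates or analyze particular algorithms. To our knowledge, the optimal stopping time for a given spectrum has not been determined.

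The third is sequential estimation with prescribed accuracy (Stein, 1945; Chow and Robbins, 1965; Hall, 1981), where ignorance of a nuisance parameter is asymptotically free. Our notion of optimality comes from best-arm identification, where each instance has its own lower bound (Garivier and Kaufmann, 2016), possibly after averaging over symmetries (Simchowitz, Jamieson and Recht, 2017).

For Gaussian data and fixed $k$, we show that ignorance of the spectrum has a first-order cost, and we compute it. Theorem 1 gives a dimension-free formula for the variance captured by PCA. Theorem 2 turns it into a stopping rule that is valid for every covariance matrix. Theorem 3 gives matching lower bounds for all sequential procedures when $\alpha/\varepsilon$ is small, and Corollary 1 states the resulting optimality. The cost arises because the data cannot exclude additional components just below the detection threshold. Such undetectability is known for fixed samples in proportional asymptotics (Onatski, Moreira and Hallin, 2013; Dobriban, 2017; Perry et al., 2018). We prove a version that is uniform over spectra and show that it is the only first-order obstacle in high dimensions.

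Section 2 defines the problem and the benchmark. Section 3 gives the procedure, Section 4 the main results, and Section 5 concludes. Appendices A and B contain the proofs.

### 1.1. Notation and definitions

The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\preceq$ for the semidefinite order. The constants $C,C_0,C_1$, and those implicit in $O(\cdot)$, depend only on $k$. The value of $C$ may change between appearances. A tuning parameter $\kappa$ always satisfies $0<\kappa\le\kappa_0$, where $\kappa_0=\kappa_0(k)$ is sufficiently small.

## 2. Statistical Framework and Benchmark

### 2.1. Statistical setup and PCA targets

Let $X_1,X_2,\ldots$ be independent $N_p(0,\Sigma)$ vectors, where $p>k$ and $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$. Put
$$
\Lambda=\sum_{i\le k}\lambda_i,\qquad \xi=\sum_{j>k}\lambda_j,\qquad \Delta=\lambda_k-\lambda_{k+1}\ge0 .
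$$
Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $W=\sum_{m\le n}X_mX_m^\top$, followed by zeros. Let $\hat P_n$ project onto the first $k$ eigenvectors of $W$.

### 2.2. Compression loss and valid procedures

The loss of a rank-$k$ orthogonal projection $Q$ is the fraction of attainable variance that it misses:
$$
\mathcal L(Q)=1-\operatorname{tr}(Q\Sigma)/\Lambda\in[0,1].
$$
This is the excess reconstruction error divided by $\Lambda$. It remains well defined when eigenvalues are tied.

A *procedure* consists of a possibly randomized stopping time $N$ and a rank-$k$ projection $Q$ chosen at time $N$. It is *valid* if
$$
\mathbb P_\Sigma\{N<\infty,\ \mathcal L(Q)>\varepsilon\}\le\alpha\qquad\text{for every positive definite }\Sigma .
$$
The optimal sample size for the spectrum of $\Sigma$ is
$$
N_{\rm opt}=\inf_{\text{valid procedures}}\int\mathbb E_{O\Sigma O^\top}[N]\,dO,
$$
where $dO$ is Haar measure on the orthogonal group. The infimum allows procedures tailored to the given eigenvalues. The average prevents a procedure from profiting by a guess of the eigenvectors.

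### 2.3. Benchmark characterization

For $t>\lambda_{k+1}$ and real $n>0$, define
$$
a(t)=\sum_{j>k}\frac{\lambda_j^2}{(t-\lambda_j)^2},\qquad b(t)=\sum_{j>k}\frac{\lambda_j}{t-\lambda_j},\qquad \psi(t)=t\{n+b(t)\}.
$$
The *detection threshold* $t_*=t_*(n)$ is the unique solution of $a(t_*)=n$. For $i\le k$, let
$$
t_i=\max(\lambda_i,t_*),\qquad b_i=b(t_i),\qquad e_i=\frac{t_ib_i}{n+b_i},
$$
and put
$$
E=\sum_{i\le k}e_i,\qquad T=\sum_{i\le k}t_i,\qquad \rho_n=E/T,\qquad B=t_kb_k .
$$
We will see that PCA captures variance close to $T-E$, while the data cannot exclude an attainable variance as large as $T$. Thus $\rho_n$ plays the role of the smallest certifiable loss.

**Lemma 1.** *For every spectrum the following hold.*

*(a) $t_i-e_i\le\lambda_i$, $\;n(t_i-\lambda_i)\le t_ib_i$, $\;\xi\le t_ib_i\le B$, and $B\le\max(3ne_k,2t_1b_1)$.*

*(b) As $n$ increases, $\rho_n$ decreases continuously and strictly from $1$ to $0$, and $n\rho_n$ is nondecreasing.*

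*(c) On the range where $\rho_n\le3/4$, we have $B\le32n\rho_n\Lambda$, and $n^{1/(64k)}\rho_n$ is nonincreasing.*

*(d) If $u\ge\lambda_i$, $u>\lambda_{k+1}$ and $x=n|u-t_i|$, then $\psi(u)-\psi(t_i)\ge x^2/(x+B)$.*

We define the benchmark $n_\star$ by
$$
\rho_{n_\star}=\varepsilon .
$$
A second quantity accounts for the confidence level. With $\tau=\varepsilon\Lambda$, put
$$
H=\frac{\lambda_k\lambda_{k+1}}{\tau(\tau+\Delta)}\le\varepsilon^{-2},\qquad m_\alpha=(1+H)\log(1/\alpha).
$$
Fluctuations will be measured by
$$
L=\log(n/\alpha),\qquad \eta=\sqrt{L/n},\qquad \omega=\frac{L\lambda_k\lambda_{k+1}}{\Delta+\eta\lambda_k}\le n\eta\lambda_{k+1}.
$$

**Lemma 2.** *Let $\alpha\le\varepsilon\le1/2$, $M\ge2$ and $n\ge CM^2(\log M)\,m_\alpha$. Then*
$$
n\ge M^2(1+H)L,\qquad \omega\le2n\tau/M,\qquad \eta\lambda_k\le2(\tau+\Delta)/M .
$$

## 3. The Sequential PCA Procedure

At sample size $n>k$, put $z_i=\ell_i(1+\eta/\kappa)$ for $i\le k$, and define
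$$
\hat b(z)=\sum_{j>k}\frac{\ell_j}{z-\ell_j},\qquad \hat b_i=\hat b(z_i),\qquad \hat t_i=\frac{z_i}{n+\hat b_i},\qquad \hat e_i=\frac{\hat t_i\hat b_i}{n+\hat b_i}.
$$
The statistic $\hat t_i$ estimates $\lambda_i$ when that eigenvalue is detectable, and $t_*$ otherwise. The procedure never has to decide which case holds. The sample versions of $\rho_n$ and $H$ are
$$
\hat\rho_n=\frac{\sum_{i\le k}\hat e_i}{\sum_{i\le k}\hat t_i},\qquad \hat H_n=\frac{\ell_k\ell_{k+1}}{\hat\tau(\hat\tau+\ell_k-\ell_{k+1})},\qquad\text{where }\hat\tau=\varepsilon\sum_{i\le k}\ell_i .
$$

> **Algorithm 1.** *Input:* $k,\varepsilon,\alpha,\kappa$.
>
> 1. After each observation, update the sample eigenvalues.
> 2. Let $N$ be the first $n>k$ at which
> $$\hat\rho_n\le(1-\kappa^{1/4})\varepsilon\qquad\text{and}\qquad n\ge\kappa^{-13}(1+\hat H_n)\log(n/\alpha).$$
> 3. Return $\hat P_N$.

**Implementation remarks.** The first condition determines the leading term of the sample size. The second guards against chance fluctuations. Its constant is chosen for ease of proof and is very conservative. Since only eigenvalues are used, the law of $N$ does not depend on the eigenvectors of $\Sigma$.

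The proof of validity covers every $n$ at which both conditions hold. They may therefore be checked only at the ends of batches. By a union bound, validity also persists if $k$ is selected from $\{1,\ldots,\bar k\}$ by an explained-variance rule, provided $\alpha$ is replaced by $\alpha/\bar k$.

## 4. Efficiency of the Procedure

### 4.1. The learning curve and its estimate

**Theorem 1.** *Let $\alpha\le1/2$ and $n\ge\kappa^{-10}L$, and put $r_n=C\sqrt\kappa\,(B+\kappa^{-6}\omega)/n$. For every $p>k$ and every positive definite $\Sigma$, with probability at least $1-\alpha/n^2$,*
$$
\bigl|\operatorname{tr}(\Sigma\hat P_n)-(T-E)\bigr|\le r_n,\qquad \sum_{i\le k}|\hat e_i-e_i|\le r_n,\qquad \sum_{i\le k}|\hat t_i-t_i|\le C\kappa T+r_n .
$$

When $\rho_n\le3/4$, Lemma 1(c) shows that the first part of $r_n$ is $O(\sqrt\kappa\,E)$. The approximation therefore remains informative when the loss is small.

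### 4.2. Validity and optimality

**Theorem 2.** *If $\alpha\le\varepsilon\le1/2$, Algorithm 1 is valid. For every $p>k$ and every positive definite $\Sigma$,*
$$
\mathbb E_\Sigma[N]\le(1+C\kappa^{1/4})\,n_\star+\kappa^{-15}m_\alpha .
$$

The next theorem applies to all valid procedures, whether or not they return sample principal components.

**Theorem 3.** *Let $\varepsilon\le1/2$.*

*(a) For each $\delta\in(0,1/4]$ there are $\alpha_0,K>0$, depending only on $k$ and $\delta$, with the following property. If $\alpha\le\alpha_0\varepsilon$ and $n_\star\ge Km_\alpha$, every valid procedure satisfies*
$$
\int\mathbb P_{O\Sigma O^\top}\{N\le(1-\delta)n_\star\}\,dO\le2\delta .
$$
*In particular, $N_{\rm opt}\ge(1-3\delta)n_\star$.*

*(b) If $\alpha\le1/16$ and $H\ge18$, every valid procedure has $\mathbb E_\Sigma[N]\ge H\log(1/\alpha)/72$.*

To remove the choice of $\kappa$, run Algorithm 1 simultaneously with parameters $(\kappa_0/m,\,2^{-m}\alpha)$, $m=1,2,\ldots$. Let $N^\dagger$ be the first time any copy stops. Only finitely many copies can stop at a given $n$.

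**Corollary 1.** *Fix $k$ and let $\alpha\le\varepsilon\le1/2$. The procedure $(N^\dagger,\hat P_{N^\dagger})$ is valid.*

*(a) If $\alpha\le\alpha_0(k)\varepsilon$, then for every dimension and spectrum,*
$$
N_{\rm opt}\le\mathbb E_\Sigma[N^\dagger]\le C\{N_{\rm opt}+\log(1/\alpha)\}.
$$

*(b) Along any sequence of problems $(p,\Sigma,\varepsilon,\alpha)$ with $\alpha/\varepsilon\to0$ and $n_\star/m_\alpha\to\infty$,*
$$
\mathbb E_\Sigma[N^\dagger]\sim N_{\rm opt}\sim n_\star .
$$

Lemma 1 gives $n_\star\ge\xi/(32\varepsilon\Lambda)$. Hence, for fixed $\varepsilon$ and $\alpha\to0$, part (b) applies whenever the effective rank $\operatorname{tr}(\Sigma)/\lambda_1$ grows faster than $\log(1/\alpha)$.

### 4.3. Comparison with the population oracle

Theorem 1 approximates the actual loss of PCA by $\rho_n^0=1-(T-E)/\Lambda$. The corresponding oracle sample size is $n_0=\inf\{n:\rho_n^0\le\varepsilon\}$. The proof of Lemma 1 shows that $\rho_n^0$ is continuous and nonincreasing. Also $\rho_n^0\le\rho_n$, with equality exactly when $\lambda_k\ge t_*(n)$. Consequently,
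$$
n_0=n_\star\ \text{ if }\lambda_k>t_*(n_\star),\qquad n_0<n_\star\ \text{ if }\lambda_k<t_*(n_\star).
$$

The difference can be large. Take $\Sigma=\operatorname{diag}(\lambda I_k,I_{p-k})$ with $\lambda\ge1$, and put $\varepsilon'=\varepsilon/(1-\varepsilon)$. Then $t_*=1+\sqrt{(p-k)/n}$, and
$$
n_\star=\frac{p-k}{\varepsilon'\max(\varepsilon',\lambda-1)} .
$$
For $\varepsilon=0.1$ and $\lambda=1.1$, every projection has loss below $\varepsilon$, so the oracle needs no data. A valid procedure needs $(81+o(1))p$ observations as $p\to\infty$ and $\alpha\to0$ with $\log(1/\alpha)=o(p)$. Thus even a fixed eigengap does not make the oracle attainable when the effective rank is unbounded.

## 5. Concluding Remarks and Future Directions

For Gaussian data and a fixed number of components, $n_\star$ is the first-order cost of certifying PCA in the regime of Corollary 1(b). Ordinary PCA, stopped according to its own eigenvalues, attains this cost.

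Three questions remain open here. The confidence term is determined only up to constants, and the safeguard in Algorithm 1 would need calibration before use at moderate sample sizes. The constants depend on $k$, so the results do not cover a retained dimension proportional to $n$. Finally, both the upper and the lower bounds use normality.

## Appendix A. Proofs of the Main Results

### A.1. Proof of Lemma 1

Write $d_j=t-\lambda_j$. All sums below are over $j>k$.

(a) The identity $tb(t)=\xi+\sum\lambda_j^2/d_j$ shows that $tb(t)$ is decreasing and at least $\xi$. Since $a(t_i)\le n$, it also gives
$$
t_ib_i\le\xi+nt_i. \tag{A.1}
$$
If $b_k\le2n$, then $B\le3ne_k$. Otherwise (A.1) gives $B\le2\xi\le2t_1b_1$.

The first two claims are immediate if $t_i=\lambda_i$. If $t_i=t_*=t$, then $n=\sum\lambda_j^2/d_j^2$, so $n(t-\lambda_{k+1})\le\sum\lambda_j^2/d_j\le t_ib_i$. With $m_r=\sum\lambda_j/d_j^r$, we also have
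$$
n+b_i=tm_2,\qquad e_i=m_1/m_2,\qquad t_i-e_i=n/m_2\le\lambda_{k+1}.
$$

(b) On the range where $t_i=t_*=t$, the inequality $m_2^2\le m_1m_3$ gives
$$
\frac{d\log e_i}{dt}=\frac{2m_3}{m_2}-\frac{m_2}{m_1}\ge\frac{m_3}{m_2}\ge\frac1{e_i},\qquad\text{while}\qquad 0<-\frac{d\log n}{dt}\le\frac{2tm_3}{n}.
$$
Hence $t_i-e_i$ is nondecreasing in $n$, and
$$
-\frac{d\log e_i}{d\log n}\ge\frac{n}{2(n+b_i)}. \tag{A.2}
$$
Both facts are immediate on the range where $t_i=\lambda_i$. Thus $\rho_n/(1-\rho_n)=E/(T-E)$ is strictly decreasing. The limits follow from $b_i\le\sqrt{pn}$ and from $a(t)/b(t)\to0$ as $t\to\infty$. Finally, $T$ is nonincreasing, and $ne_i=(t_ib_i)(t_i-e_i)/t_i$ is a product of nondecreasing factors.

(c) The number $\rho_n$ is a weighted average of the $b_i/(n+b_i)$, and $b_1$ is the smallest $b_i$. So $b_1\le3n$ and $t_1b_1\le4ne_1$. Part (a) gives $B\le8nE$ and $T\le4\Lambda$, which proves the first claim.

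If $b_i>3n$, then (A.1) gives $e_i\le t_i\le\xi/(2n)\le2e_1$. The indices with $b_i\le3n$ therefore contribute at least $E/(2k)$ to $E$. By (A.2), $-d\log E/d\log n\ge1/(16k)$. Since $T-E$ is nondecreasing and $1-\rho_n\ge1/4$, we get $-d\log\rho_n/d\log n\ge1/(64k)$.

(d) Take $t=t_i$ and $h=u-t$. Put $\pi_j=\lambda_j^2/(nd_j^2)$ and $\bar d=\sum\pi_jd_j\le B/n$. Then $\sum\pi_j\le1$ and
$$
\psi(u)-\psi(t)=nh\Bigl(1-\sum\pi_j\frac{d_j}{d_j+h}\Bigr).
$$
For $h>0$, Jensen's inequality, with any missing mass placed at zero, gives
$$
\sum\pi_j\frac{d_j}{d_j+h}\le\frac{\bar d}{\bar d+h}. \tag{A.3}
$$
For $h<0$ we have $t=t_*$ and $\sum\pi_j=1$, and convexity reverses (A.3). In both cases $\psi(u)-\psi(t)\ge nh^2/(\bar d+|h|)$. ∎

### A.2. Proof of Lemma 2

Since $1+H\le\alpha^{-3}$, at $n=Km_\alpha$ with $K\ge1$ we have $L\le(2\log K+5)\log(1/\alpha)$. The first claim follows because $n/L$ is increasing in the relevant range.

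The first claim gives $\eta\le1/M$ and $\eta^2\lambda_k\lambda_{k+1}\le\tau(\tau+\Delta)/M^2$. If $\Delta\ge\tau$, then $\omega/n\le2\tau/M^2$. Otherwise $\omega/n\le\eta\lambda_{k+1}\le2\tau/M$. Finally, $\eta\lambda_k=\eta\Delta+\eta\lambda_{k+1}\le2(\tau+\Delta)/M$. ∎

### A.3. Proof of Theorem 1

We may take $\Sigma=\Sigma_1\oplus\Sigma_2$ diagonal, with $\Sigma_1=\operatorname{diag}(\lambda_1,\ldots,\lambda_k)$. Write the $n\times p$ data matrix as $\mathbf X=[Y\ Z]$, where $Y$ has $k$ columns. Let $x_1,\ldots,x_p$ be the columns of $\mathbf X$. For $|\theta|\le1/2$, put
$$
\ell_i(\theta)=\lambda_i(W-\theta n\Sigma),\qquad s_i(\theta)=\lambda_i(Y^\top Y-\theta n\Sigma_1),\qquad s_i=s_i(0).
$$
We recover the captured variance by varying $\theta$. This is a standard convexity device; see, for example, Bandeira et al. (2024, Theorem 2.9). Subtracting $s_i(\theta)$ removes fluctuations that could exceed the loss itself.

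Here and in Lemmas 3–5, *with high probability* means outside an event of probability at most $\alpha n^{-3}$. At most $C$ such events are used, and we work on their intersection. The hypothesis gives $\eta\le\kappa^5$.

By the usual Gaussian singular value bounds (Vershynin, 2018), with high probability the leading $(k+1)\times(k+1)$ block of $W$ lies between $1-C\eta$ and $1+C\eta$ times that of $n\Sigma$, in the semidefinite order. Hence
$$
s_i(\theta)=(1-\theta)n\lambda_i\{1+O(\eta)\},\qquad \ell_i\ge s_i,\qquad \ell_{k+1}\ge(1-C\eta)n\lambda_{k+1}. \tag{A.4}
$$

Put $R=\kappa B+\kappa^{-5}\omega$, so that $nr_n=CR/\sqrt\kappa$. Fix $i\le k$, and abbreviate $t=t_i$, $b=b_i$ and $d=t-\lambda_{k+1}$. Call $i$ *isolated* if
$$
d\ge\eta t/\kappa^4\qquad\text{and}\qquad b\le n\eta/\kappa^2 .
$$
For an isolated index, $a(t)\le bt/d\le\kappa^2n$, so $t=\lambda_i$. Also $Lt\lambda_{k+1}/d\le2\omega$, because $u/(u-\lambda_{k+1}+\eta u)$ decreases in $u$. For any other index,
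$$
n\eta t/\kappa=O(R). \tag{A.5}
$$
Indeed, either $n\eta t\le\kappa^2B$, or $d<\eta t/\kappa^4$. In the second case $\lambda_{k+1}\ge t/2$ and $\omega\ge\kappa^4n\eta t/8$.

**Step 1: upper bounds.** Apply the first bound of Lemma 3 at $u=t-d/2+\eta t$, where $b(u)\le2b$, and at $u=2\lambda_{k+1}$. This gives
$$
\ell_{k+1}\le\|Z\|^2\le\min\bigl\{nt-\tfrac12nd+Ct(n\eta+b),\ \ C(n\lambda_{k+1}+\xi)\bigr\}. \tag{A.6}
$$
For the second bound of Lemma 3, make the following choices.

- If $i$ is isolated, take $u=t(1-C_1\eta)$, with $C_1$ large enough that $\nu u\le s_i(\theta)$. Take $\bar b=(1+2\kappa)b+CL\lambda_{k+1}/(\kappa d)$.
- Otherwise take $u=t(1+\eta)$ and $\bar b=(1+\kappa)b+Cn\eta/\kappa$.

In both cases $t(\bar b-b)=O(R)$, and $\Phi=\max\{s_i(\theta),\nu u\}$ satisfies
$$
\Phi=(1-\theta)nt\{1+O(\eta)\},\qquad \Phi-s_i(\theta)=(1-\theta)n(t-\lambda_i)+O(R).
$$
Moreover, $n\bar b/(\nu+\bar b)=nb/(n+b)+O\{(|\theta|+\eta)b+\bar b-b\}$. For $|\theta|\le\sqrt\kappa$, Lemma 3 therefore yields
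$$
\ell_i(\theta)-s_i(\theta)\le(1-\theta)n(t-\lambda_i)+tb+\theta ne_i+O(R). \tag{A.7}
$$

In Steps 2 and 3 we prove
$$
\ell_i-s_i=n(t-\lambda_i)+tb+O(R), \tag{A.8}
$$
$$
n|\hat e_i-e_i|+|\hat t_i\hat b_i-tb|=O(R/\sqrt\kappa),\qquad n|\hat t_i-t|=O(\kappa nt+R/\sqrt\kappa). \tag{A.9}
$$

**Step 2: isolated indices.** Here $\bar b\le Cn\eta/\kappa^2$. Lemma 3 with $\theta=0$ gives
$$
0\le\ell_i-s_i\le(1+C\eta)t\bar b. \tag{A.10}
$$
Every $z\in[\ell_i,z_i]$ thus satisfies $z=nt+O(\kappa^2nd)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Z^\top Z$. By (A.6), $z-\mu_1\ge nd/3$ and
$$
\frac L\kappa\cdot\frac{\mu_1}{z-\mu_1}\le\frac{CL\lambda_{k+1}}{\kappa d}+C\eta b=O(\bar b-b). \tag{A.11}
$$
The function $\mu\mapsto\mu/(z-\mu)$ is increasing and convex on $[0,z)$. Also $\ell_j\ge\mu_j$, and the eigenvalues of $Z^\top Z$ majorize its diagonal. Therefore
$$
\hat b(z)\ge\sum_{j>k}\frac{\|x_j\|^2}{z-\|x_j\|^2}-\frac{k\mu_1}{z-\mu_1}\ge b-O(\bar b-b).
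$$
The last step uses Lemma 5(a,b) and $\kappa b\le\bar b-b$.

Letting $z\downarrow\ell_i$ in Lemma 4 and using (A.11) gives
$$
\ell_i-s_i\ge(1-2\kappa)t\,\hat b(\ell_i)-Ct(\bar b-b).
$$
Combine these bounds with (A.10) and $\hat b_i\le\hat b(\ell_i)$. It follows that both $(\ell_i-s_i)/t$ and $\hat b_i$ equal $b+O(\bar b-b)$. Since $\bar b\le\kappa n$, we also have $\hat t_i=t\{1+O(\kappa)\}$. This proves (A.8) and (A.9).

**Step 3: the other indices.** By (A.4), (A.5) and (A.7),
$$
z_i\le\psi(t)+O(R),\qquad \eta z_i/\kappa=O(R).
$$
Put $\sigma=(\kappa\hat b_i+n\eta)/(n+\hat b_i)\in[\eta,\kappa]$. Since $\ell_{k+1}/(z_i-\ell_{k+1})\le\kappa/\eta$, Lemma 4 gives $\lambda_i\le\hat t_i(1+C\sigma)$. With Lemma 1(a), this implies
$$
\hat t_i\hat b_i=z_i-n\hat t_i\le z_i-n\lambda_i+C\sigma z_i\le2B+O(R)+C\sigma z_i .
$$
Since $\sigma z_i=\kappa\hat t_i\hat b_i+n\eta\hat t_i$, we conclude that $\sigma z_i=O(R)$.

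Let $u=\hat t_i(1+C_1\sigma)$ with $C_1$ large. Then $u>\lambda_i$. In the notation of Lemma 5(c), every regular $j$ satisfies $|\lambda_j/q_j-\lambda_j|\le u-\lambda_j$. By the Sherman–Morrison formula,
$$
\sum_{j\text{ regular}}\frac{\lambda_j}{u-\lambda_j}\le\sum_{j>k}\Bigl|\frac{q_j}{1-q_j}\Bigr|=\sum_{j>k}\bigl|x_j^\top(\zeta-\mathbf X\mathbf X^\top)^{-1}x_j\bigr|\le\sum_{l}\frac{\ell_l}{|\zeta-\ell_l|}\le\hat b_i+Cn\eta .
$$
In the last step, each of the first $k$ terms is at most $2/\eta\le2n\eta$. The right side is at most $n^2$, because $\hat b_i\le n\kappa/\eta$. Lemma 5(b) now gives $n+b(u)\le(1+C\eta)(n+\hat b_i)$. Thus
$$
\psi(t)\le\psi(u)\le z_i(1+C\sigma)\le\psi(t)+O(R),
$$
where the first inequality is Lemma 1(d). Hence $z_i=\psi(t)+O(R)$, which proves (A.8).

Lemma 1(d) also gives $n|u-t|=O(R+\sqrt{BR})=O(R/\sqrt\kappa)$. The same bound holds for $n|\hat t_i-t|$, since $n|u-\hat t_i|\le C\sigma z_i$.

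Finally, $\hat t_i\hat b_i=z_i-n\hat t_i$ and $n\hat e_i=f(n\hat t_i,z_i)$, where $f(x,z)=x-x^2/z$. The population quantities satisfy the same identities at $(nt,\psi(t))$. Both partial derivatives of $f$ are bounded by one on $\{0<x\le z\}$, so (A.9) follows.

**Step 4: the captured variance.** Ky Fan's maximum principle gives
$$
\sum_{i\le k}\ell_i(\theta)\ge\sum_{i\le k}\ell_i-\theta n\operatorname{tr}(\Sigma\hat P_n),\qquad\text{while}\qquad\sum_{i\le k}s_i(\theta)=\sum_{i\le k}s_i-\theta n\Lambda .
$$
Subtracting and using (A.7) and (A.8), we obtain
$$
\theta n\{T-E-\operatorname{tr}(\Sigma\hat P_n)\}\le CR .
$$
Taking $\theta=\pm\sqrt\kappa$ proves the first assertion. The other two follow from (A.9). ∎

For later use, (A.4), (A.6) and (A.8) show that on the same event
$$
\begin{aligned}
\ell_i&\le(1+C\eta)n\lambda_i+C(B+R)\qquad(i\le k),\\
\ell_{k+1}&\le\min\{n\lambda_k-\tfrac12n\Delta+Cn\eta\lambda_k,\ Cn\lambda_{k+1}\}+CB .
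\end{aligned}\tag{A.12}
$$

### A.4. Proof of Theorem 2

**Validity.** With probability at least $1-\alpha$, the event of Section A.3 holds at every $n$ with $n\ge\kappa^{-10}L$. Suppose it does, and consider any $n$ at which both stopping conditions hold. Put $w=\kappa^{-6}\omega/n$.

Since $\hat\rho_n\le1/2$, we have $\hat b_1\le n$ and hence $\hat t_1\hat b_1\le2n\hat e_1$. Lemma 1(a) and (A.9) then give $B\le4nE+Cnr_n$. Absorbing the term $\sqrt\kappa B$ in $r_n$ yields
$$
B\le Cn(E+w),\qquad r_n\le C\sqrt\kappa\,(E+w).
$$
The first stopping condition gives $E\le(1-\kappa^{1/4})(1+C\kappa)\varepsilon T+2r_n$. Therefore
$$
E+r_n\le(1-\kappa^{1/4}/2)\,\varepsilon T+C\sqrt\kappa\,w. \tag{A.13}
$$
Since $T\le\Lambda+E$, it follows that $B\le Cn(\tau+w)$.

Suppose that $w>\tau$. By (A.4), (A.12) and $w\le\kappa^{-6}\eta\lambda_k$,
$$
\hat\tau\le C\kappa^{-6}\omega,\qquad \hat\tau+\ell_k-\ell_{k+1}\le C\kappa^{-6}n(\Delta+\eta\lambda_k),\qquad \ell_k\ell_{k+1}\ge n^2\lambda_k\lambda_{k+1}/4 .
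$$
Thus $\hat H_n\ge\kappa^{12}n/(CL)$, which contradicts the second stopping condition. So $w\le\tau\le\varepsilon T$. Since $\Lambda\le T$, Theorem 1 and (A.13) give
$$
\mathcal L(\hat P_n)\le1-\operatorname{tr}(\Sigma\hat P_n)/T\le(E+r_n)/T\le\varepsilon .
$$

**Sample size.** Let
$$
n\ge n_1:=\max\{(1+256k\kappa^{1/4})n_\star,\ \kappa^{-15}m_\alpha/2\}.
$$
Lemma 1(c) gives $\rho_n\le(1-2\kappa^{1/4})\varepsilon$ and $B\le32n\tau$. Lemma 2 applies with $M=\kappa^{-7}$, so $r_n\le C\sqrt\kappa\,\tau$. On the event of Section A.3, the first stopping condition therefore holds.

On that event, (A.4), (A.12) and Lemma 2 also give
$$
\hat\tau\ge n\tau/2,\qquad \ell_k-\ell_{k+1}\ge(n\Delta/4-Cn\tau)_+,\qquad \ell_j\le Cn(\lambda_j+\tau)\quad(j=k,k+1).
$$
Hence
$$
\hat H_n\le C\frac{(\lambda_k+\tau)(\lambda_{k+1}+\tau)}{\tau(\tau+\Delta)}\le C(1+H),
$$
as one sees by treating $\lambda_{k+1}\ge\tau$ and $\lambda_{k+1}<\tau$ separately. Since $n\ge\kappa^{-14}(1+H)L$, the second condition holds too. Thus $\mathbb P(N>n)\le\alpha/n^2$ for all integers $n\ge n_1$, and $\mathbb E[N]\le n_1+2$. ∎

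### A.5. Proof of Theorem 3

**Part (a).** Let $n=\lfloor(1-\delta)n_\star\rfloor$ and $\delta_1=\delta/(256k)$. Choose $\gamma$ and $\kappa$ small in terms of $k$ and $\delta$. Then choose $M$ large, and finally choose $K$ so that Lemma 2 applies and $n\ge2n_\star/3$. By Lemma 1(b,c),
$$
(1+4\delta_1)\varepsilon\le\rho_n\le3\varepsilon/2,\qquad B\le48n\tau. \tag{A.14}
$$
Write $\bar{\mathbb P}_\Sigma=\int\mathbb P_{O\Sigma O^\top}\,dO$.

*Step 1: a reduction to PCA.* Suppose a covariance matrix $\tilde\Sigma$ satisfies
$$
\mathbb P_{\tilde\Sigma}\{\mathcal L(\hat P_n)<(1+\delta_1)\varepsilon\}\le\alpha, \tag{A.15}
$$
with the loss computed under $\tilde\Sigma$. Let $q=\bar{\mathbb P}_{\tilde\Sigma}(N\le n)$. On $\{N\le n\}$, the output $Q$ depends only on the first $n$ observations and the randomization. Validity and Lemma 6 give
$$
\varepsilon q+\alpha\ge\bar{\mathbb E}[\mathcal L(Q);N\le n]\ge\bar{\mathbb E}[\mathcal L(\hat P_n);N\le n]\ge(1+\delta_1)\varepsilon(q-\alpha).
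$$
Consequently,
$$
\bar{\mathbb P}_{\tilde\Sigma}(N\le n)\le2\alpha/(\delta_1\varepsilon). \tag{A.16}
$$
If $t_k-\lambda_k\le\gamma\tau$, then on the event of Theorem 1,
$$
\Lambda\mathcal L(\hat P_n)\ge E-k\gamma\tau-r_n\ge E-3\delta_1\tau .
$$
By (A.14), $\Sigma$ itself satisfies (A.15), and the claim follows for small $\alpha_0$. From now on, assume $t_*-\lambda_k>\gamma\tau$.

*Step 2: adding $k$ hidden components.* For $j>k$, put $d_j=t_*-\lambda_j$ and $\pi_j=\lambda_j^2/(nd_j^2)$. Then $\sum\pi_j=1$. Let $D=\operatorname{diag}(d_j)$ and $\bar d=\sum\pi_jd_j$. Since $d_{k+1}\ge\gamma(\tau+\Delta)$, Lemma 2 gives
$$
\eta t_*\le\frac{3d_{k+1}}{\gamma M},\qquad d_{k+1}\le\bar d\le B/n\le48\tau,\qquad \max_j\pi_j\le\frac9{(\gamma M)^2}. \tag{A.17}
$$
Let $V$ be a $(p-k)\times k$ matrix with independent rows $v_j\sim N(0,(1-\gamma)\pi_jd_jI_k)$, and set
$$
\Sigma_V=\Sigma_1\oplus(\Sigma_2+VV^\top),\qquad J=V^\top D^{-1}V=\sum_{j>k}v_jv_j^\top/d_j .
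$$
The entries of $J$, and of any of its subsums, have variance at most $2\max\pi_j$. The indices with $d_j\le2\bar d$ have $\pi$-mass at least $1/2$. For large $M$, Chebyshev's inequality therefore shows that
$$
\mathcal G=\bigl\{(1-2\gamma)I_k\preceq J\preceq I_k,\quad V^\top D^{-2}V\succeq I_k/(8\bar d)\bigr\}
$$
has probability at least $3/4$.

Fix $V\in\mathcal G$, and mark the quantities belonging to $\Sigma_V$ with a tilde. Since $J\preceq I_k$, we have $\Sigma_2+VV^\top\preceq t_*I$. For $x=D^{-1}Vy$,
$$
x^\top(D-VV^\top)x=y^\top(J-J^2)y\le2\gamma\|y\|^2\le16\gamma\bar d\,\|x\|^2 .
$$
These vectors form a $k$-dimensional space. With $h=\gamma\bar d$, it follows that
$$
t_i-16h\le\tilde\lambda_i\le t_i\qquad(i\le k). \tag{A.18}
$$

*Step 3: PCA fails under $\Sigma_V$.* For $j>k$, interlacing gives $\lambda_j\le\tilde\lambda_j\le\min(t_*,\lambda_{j-k})$. Hence, for $u>t_*$,
$$
0\le\tilde a(u)-a(u)\le\frac{kt_*^2}{(u-t_*)^2},\qquad 0\le\tilde b(u)-b(u)\le\frac{kt_*}{u-t_*}.
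$$
By (A.3), $a(t_*+h)\le n/(1+\gamma)$. By (A.17), $kt_*^2/h^2\le n\gamma/2$ for large $M$. Therefore $t_*\le\tilde t_*\le t_*+h$, and $t_i\le\tilde t_i\le t_i+h$.

On $[t_*,\infty)$ the function $nu^2/\psi(u)$ has derivative at most $2$, because $\psi'=n-a\ge0$. Thus
$$
\tilde t_i-\tilde e_i\le n\tilde t_i^{\,2}/\psi(\tilde t_i)\le t_i-e_i+2h .
$$
The error terms also remain small:
$$
\tilde B\le\tilde\psi(t_*+h)-nt_*\le B+2nh\le2B,\qquad \tilde\omega\le n\eta t_*\le\frac{144\,n\tau}{\gamma M}.
$$
Apply Theorem 1 to $\Sigma_V$ and use (A.18). With probability at least $1-\alpha$,
$$
\tilde\Lambda\,\mathcal L(\hat P_n)\ge E-18kh-\tilde r_n\ge E-3\delta_1\tau .
$$
Since $\tilde\Lambda\le T$, (A.14) shows that $\Sigma_V$ satisfies (A.15). Hence (A.16) holds for every $V\in\mathcal G$.

*Step 4: transfer to $\Sigma$.* Apply Lemma 7 to the event that the procedure, run on $OX_1,OX_2,\ldots$, stops by time $n$. Integrating over $O$ gives
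$$
\bar{\mathbb P}_\Sigma(N\le n)\le\delta+2K'\alpha/(\delta_1\varepsilon).
$$
This is at most $2\delta$ when $\alpha_0$ is small.

**Part (b).** We may assume $\mathbb E_\Sigma[N]<\infty$. In the eigenbasis of $\Sigma$, obtain $\Sigma_\pm$ by setting the entries $(k,k+1)$ and $(k+1,k)$ equal to $\pm s$, where $s^2=3\tau(3\tau+\Delta)$. The resulting squared correlation is at most $9/H\le1/2$. So $\Sigma_\pm$ are positive definite, and the Kullback–Leibler divergence of $N(0,\Sigma)$ from $N(0,\Sigma_\pm)$ is at most $18/H$.

The $k$ largest eigenvalues of $\Sigma_\pm$ sum to at least $\Lambda+3\tau>\Lambda/(1-\varepsilon)$. On the other hand, $\operatorname{tr}(Q\Sigma_+)+\operatorname{tr}(Q\Sigma_-)\le2\Lambda$. Every $Q$ therefore has loss above $\varepsilon$ under at least one sign. For one of the two signs, the event of returning such a $Q$ has probability at least $1/2$ under $\Sigma$ and at most $\alpha$ under the alternative. Wald's identity and the data-processing inequality give
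$$
\frac{18}{H}\,\mathbb E_\Sigma[N]\ge\tfrac12\log(1/\alpha)-\log2\ge\tfrac14\log(1/\alpha).\qquad∎
$$

### A.6. Proof of Corollary 1

Validity follows by a union bound. For every $m\ge1$, Theorem 2 gives
$$
N_{\rm opt}\le\mathbb E_\Sigma[N^\dagger]\le(1+Cm^{-1/4})n_\star+Cm^{16}m_\alpha .
$$
Together with Theorem 3(a), this proves (b). For (a), take $m=1$. Theorem 3 with $\delta=1/4$ gives $n_\star\le4N_{\rm opt}+Km_\alpha$ and $m_\alpha\le72N_{\rm opt}+19\log(1/\alpha)$. ∎

## Appendix B. Proofs of Supporting Lemmas

Lemmas 3–5 use the setting of Section A.3. We first record a standard estimate. Let $g_1,\ldots,g_n$ be independent standard Gaussian vectors of a common dimension at most $k$. With probability at least $1-\alpha n^{-6}$,
$$
\Bigl\|\sum_{l\le r}(g_lg_l^\top-I)\Bigr\|\le C(\sqrt{rL}+L)\qquad\text{for all }r\le n. \tag{B.1}
$$
The right side is at most $\kappa r+CL/\kappa$. On this event, summation by parts gives, simultaneously for all $f_1\ge\cdots\ge f_n\ge0$,
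$$
\Bigl\|\sum_lf_l(g_lg_l^\top-I)\Bigr\|\le\kappa\sum_lf_l+CLf_1/\kappa. \tag{B.2}
$$
The same holds for sums starting at $l=k+1$, with $f_{k+1}$ in place of $f_1$.

**Lemma 3.** *Fix $u>\lambda_{k+1}$, and let $f=\lambda_{k+1}/(u-\lambda_{k+1})$. For a sufficiently large $C_0$, let $\bar b\ge\{\sqrt{b(u)}+C_0\sqrt{Lf}\}^2$, $n'=n(1+C_0\eta)$ and $\nu=n'-\theta n$. With high probability, $\|Z\|^2\le u(n'+\bar b)$, and for all $i\le k$ and $|\theta|\le1/2$,*
$$
\ell_i(\theta)\le\max\{s_i(\theta),\nu u\}\Bigl\{1+(1+C\eta)\frac{\bar b}{\nu}+\frac{\theta}{1-\theta}\,\frac{\bar b}{\nu+\bar b}\Bigr\}.
$$

*Proof.* We use Slepian's inequality in the form exploited by Gordon (1985). Let $\Gamma$ be a standard Gaussian matrix and $g,g'$ independent standard Gaussian vectors. For any compact set of triples $(v,w,\phi)$ with $\|v\|=1$ and $\phi\in\mathbb R$,
$$
\mathbb P\{\max(v^\top\Gamma w+\phi)>0\}\le2\,\mathbb P\{\max(\|w\|g^\top v+g'^\top w+\phi)>0\}.
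$$
Indeed, add $\|w\|$ times an independent standard normal variable to the first process. The two processes then have equal variances, and the first has the larger covariances. The added variable is nonnegative with probability $1/2$.

For $y=(y_1,y_2)$, put $w=\Sigma_2^{1/2}y_2$ and
$$
A=\|Yy_1\|^2+n'\|w\|^2,\qquad D=u\|y_2\|^2-\|w\|^2 .
$$
Then $\|w\|^2\le fD$. Condition on $Y$, and let $g_\parallel$ be the projection of $g$ onto its column space. By the triangle and Cauchy–Schwarz inequalities,
$$
\bigl\|Yy_1+\|w\|g\bigr\|+g'^\top w\le\bigl(\|Yy_1\|^2+\|g\|^2\|w\|^2\bigr)^{1/2}+\sqrt D\,\Bigl\{\sqrt f\,\|g_\parallel\|+\Bigl(\sum_{j>k}\frac{\lambda_jg_j'^2}{u-\lambda_j}\Bigr)^{1/2}\Bigr\}.
$$
By Gaussian concentration, $\|g\|^2\le n'$ and the braces are at most $\sqrt{\bar b}$, except with probability $\alpha n^{-4}$. The comparison inequality, applied with $Z=\Gamma\Sigma_2^{1/2}$, now gives with high probability
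$$
\|\mathbf Xy\|\le\sqrt A+\sqrt{\bar bD}\qquad\text{for all }y .
$$
Taking $y_1=0$ and using Cauchy–Schwarz proves the first claim.

Next let $\|y\|=1$, with $y_1$ orthogonal to the first $i-1$ eigenvectors of $Y^\top Y-\theta n\Sigma_1$. With $\Phi=\max\{s_i(\theta),\nu u\}$, we have
$$
A/c\le A-\theta ny^\top\Sigma y\le\Phi-\nu D,\qquad\text{where }c=(1-\theta-C\eta)^{-1}.
$$
Put $r=\bar b/\nu$. Then
$$
y^\top(W-\theta n\Sigma)y\le(\Phi-\nu D)+2\sqrt{cr(\Phi-\nu D)\nu D}+r\nu D\le\Phi(1+x),
$$
where $1+x$ is the larger eigenvalue of $\left(\begin{smallmatrix}1&\sqrt{cr}\\ \sqrt{cr}&r\end{smallmatrix}\right)$. It satisfies $(x-r)(1+x)=(c-1)r$. For either sign of $c-1$, this implies $x\le r+(c-1)r/(1+r)$. The Courant–Fischer theorem completes the proof. ∎

**Lemma 4.** *With high probability, for all $i\le k$ and $z>\ell_i$,*
$$
z\ge s_i+\lambda_i\Bigl\{(1-2\kappa)\hat b(z)-\frac{CL}{\kappa}\,\frac{\ell_{k+1}}{z-\ell_{k+1}}\Bigr\}.
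$$

*Proof.* Let $u_1,\ldots,u_n$ be ordered eigenvectors of $ZZ^\top$, chosen as functions of $Z$. By interlacing, $G=\sum_l\ell_{k+l}u_lu_l^\top\preceq ZZ^\top$. Hence $\lambda_i(G+YY^\top)\le\ell_i<z$. Since $z-G$ is positive definite, taking Schur complements gives $\lambda_i\{Y^\top(z-G)^{-1}Y\}<1$.

The vectors $g_l=\Sigma_1^{-1/2}Y^\top u_l$ are independent and standard Gaussian. With $f_l=\ell_{k+l}/(z-\ell_{k+l})$, (B.2) gives
$$
zY^\top(z-G)^{-1}Y=Y^\top Y+\Sigma_1^{1/2}\Bigl(\sum_lf_lg_lg_l^\top\Bigr)\Sigma_1^{1/2}\succeq Y^\top Y+\beta\Sigma_1,
$$
where $\beta=\{(1-\kappa)\hat b(z)-CLf_1/\kappa\}_+$. Now use $n\Sigma_1\succeq(1-C\eta)Y^\top Y$ and (A.4). ∎

**Lemma 5.** *With high probability there is a set of indices $j>k$, called regular, with the following properties.*

*(a) Every regular $j$ has $\|x_j\|^2=n\lambda_j\{1+O(\eta)\}$.*

*(b) For every $u>\lambda_{k+1}$, if $\sum_{j\text{ regular}}\lambda_j/(u-\lambda_j)\le n^2$, then this sum is at least $(1-2/n)b(u)$.*

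*(c) For $i\le k$, let $\zeta=z_i(1+\eta\sqrt{-1})$ and $\sigma=(\kappa\hat b_i+n\eta)/(n+\hat b_i)$. Let $q_j=x_j^\top(\zeta-\mathbf X\mathbf X^\top+x_jx_j^\top)^{-1}x_j$. Every regular $j$ has $\lambda_j/q_j=\hat t_i\{1+O(\sigma)\}$.*

*Proof.* The matrix $\mathbf X\mathbf X^\top-x_jx_j^\top$ is independent of $x_j$. Its eigenvalues satisfy $\ell_{l+1}\le\mu_l\le\ell_l$. In its ordered eigenbasis, the coordinates $g_l$ of $x_j/\sqrt{\lambda_j}$ are independent standard normal variables. Call $j$ regular if they satisfy (B.1). This gives (a).

By a union bound and Markov's inequality, with high probability every $j\le k+n^2$ is regular and $\sum_{j\text{ irregular}}\lambda_j\le\xi/n$. Suppose the sum in (b) is at most $n^2$ and an irregular index exists. The $n^2$-th term of the sum is then at most one, so every irregular $j$ has $\lambda_j\le u/2$. The irregular terms therefore contribute at most $2\xi/(nu)\le2b(u)/n$ to $b(u)$.

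For (c), write
$$
\zeta q_j/\lambda_j=\sum_lg_l^2+\sum_l\frac{\mu_l}{\zeta-\mu_l}\,g_l^2 .
$$
The first sum is $n+O(n\eta)$. Since $|\mu/(\zeta-\mu)|\le2/\eta$ for all $\mu\ge0$, the first $k$ terms of the second sum total $O(L/\eta)=O(n\eta)$.

For $l>k$ we have $z_i-\mu_l\ge\eta z_i/(2\kappa)$, so the coefficient equals $f_l\{1+O(\kappa)\}$ with $f_l=\mu_l/(z_i-\mu_l)$. These $f_l$ are nonincreasing and at most $\kappa/\eta$. By interlacing, their sum is $\hat b_i+O(\kappa/\eta)$. Now (B.2) gives $\zeta q_j/\lambda_j=n+\hat b_i+O(\kappa\hat b_i+n\eta)$, which is the claim. ∎

The next lemma serves only to reduce arbitrary outputs to PCA. Haar-prior Bayes rules are studied by Yekutieli et al. (2026), and Wahl (2020) raises the related minimax question. The proof uses the observation process of stochastic localization (Eldan, 2013).

**Lemma 6.** *Let $\Sigma$ have fixed eigenvalues and Haar-distributed eigenvectors. Given $n\ge k$ observations, $\hat P_n$ minimizes the posterior mean of $\mathcal L(Q)$.*

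*Proof.* Relative to its prior, $A=-\Sigma^{-1}$ has posterior density $e^{\operatorname{tr}(AW)/2}/I(W)$. The normalizer $I(W)$ depends only on the eigenvalues of $W$. Take $W$ diagonal with nonincreasing entries. The posterior mean of $\Sigma$ is diagonal, by invariance under sign changes. It suffices to show that its diagonal is nonincreasing, and by continuity we may assume that $W$ has distinct entries.

The matrix $\Sigma$ is a nonnegative combination of the identity and the projections $P^m$ onto its first $m$ eigenvectors, for those $m$ with $\lambda_m>\lambda_{m+1}$. We therefore need only treat these projections.

Draw $A$ from the posterior, and let $W_s=W+sA+\mathbf B_s$. Here $\mathbf B$ is an independent symmetric Brownian motion, with variance $s$ off the diagonal and $2s$ on it. By Girsanov's theorem, the path up to time $s$ has density $e^{-s\operatorname{tr}(A^2)/4}I(W_s)/I(W)$ relative to the driftless process. This depends only on eigenvalues. Given the eigenvalue path $\mu(\cdot)$, the eigenprojections $u_a(s)u_a(s)^\top$ thus have the same law as without drift.

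By Bourgade and Yau (2017, Theorems 2.3 and 3.1), the eigenvalues do not collide. For each fixed vector $v$, the functions $f_a(s)=\mathbb E[\langle v,u_a(s)\rangle^2\mid\mu(\cdot)]$ solve
$$
f_a'=\sum_{b\ne a}c_{ab}(f_b-f_a),
$$
where $c_{ab}$ is a fixed positive multiple of $(\mu_a-\mu_b)^{-2}$.

Let $f$ now be the difference of the solutions for the $r$-th and $(r+1)$-th coordinate vectors. Put $F_m=\sum_{a\le m}f_a$. Then $F_0=F_p=0$ and $F_m(0)\ge0$. Fix $m$, and let $\alpha_b=\sum_{a\le m}c_{ab}$ for $b>m$ and $\beta_a=\sum_{b>m}c_{ab}$ for $a\le m$. Summation by parts gives
$$
F_m'=\sum_{m<b<p}(\alpha_b-\alpha_{b+1})F_b+\sum_{1\le a<m}(\beta_{a+1}-\beta_a)F_a-(\alpha_{m+1}+\beta_m)F_m .
$$
All off-diagonal coefficients are nonnegative, because $c_{ab}$ decreases as the eigenvalues move apart. Such a linear system preserves nonnegativity, so $F_m(s)\ge0$.

Finally, $W_s/s\to A$, so the projection onto the first $m$ eigenvectors of $W_s$ tends to $P^m$. Bounded convergence gives $\mathbb E[P^m_{rr}]\ge\mathbb E[P^m_{r+1,r+1}]$. ∎

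**Lemma 7.** *In the setting of Section A.5, there is $K'=K'(k,\gamma,\delta)$ such that*
$$
\mathbb P_\Sigma(F)\le\delta+K'\,\mathbb E[\mathbb P_{\Sigma_V}(F)\mid\mathcal G]
$$
*for every event $F$ determined by $n$ observations and independent randomization.*

*Proof.* We combine a truncated second moment, as in Perry et al. (2018), with the lower-tail argument for partition functions of Talagrand (2003, Section 2.2).

The block $Y$ has the same law under $\Sigma$ and $\Sigma_V$, and is independent of $Z$. Under $\Sigma$, the matrix $Z\Sigma_2^{-1/2}$ is standard Gaussian. Under $\Sigma_V$, it is standard Gaussian plus $\Theta=UV^\top\Sigma_2^{-1/2}$, where $U$ is an independent $n\times k$ standard Gaussian matrix.

Condition $(U,V)$ on $\mathcal G\cap\{\|U\|^2\le(1+\gamma/2)n\}$. For large $M$ this event has probability at least $1/2$. The likelihood ratio of the resulting mixture is
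$$
\mathcal Z(\Gamma)=\mathbb E_\Theta\exp\{\langle\Gamma,\Theta\rangle-\|\Theta\|_F^2/2\}.
$$
Let $\Theta'$ be an independent copy of $\Theta$. For standard Gaussian $\Gamma$,
$$
\mathbb E\mathcal Z=1,\qquad \mathbb E\mathcal Z^2=\mathbb Ee^{\langle\Theta,\Theta'\rangle},\qquad \mathbb E\|\nabla\mathcal Z\|_F^2=\mathbb E\bigl[\langle\Theta,\Theta'\rangle e^{\langle\Theta,\Theta'\rangle}\bigr].
$$
To bound exponential moments, drop the conditioning on the primed copy, at the cost of a factor $2$. Given $(U,V)$, the variable $\langle\Theta,\Theta'\rangle$ is then a sum of $k$ independent inner products. Each pairs independent centered Gaussian vectors with covariances $U^\top U$ and $(1-\gamma)J/n$. The product of their norms is at most $1-\gamma/2$, so
$$
\mathbb Ee^{s\langle\Theta,\Theta'\rangle}\le2\{1-s^2(1-\gamma/2)\}^{-k^2/2}\qquad\text{whenever }s^2(1-\gamma/2)<1 .
$$
This range contains some $s>1$. Hence $\mathbb E\mathcal Z^2$ and $\mathbb E\|\nabla\mathcal Z\|_F^2$ are at most some $K_1=K_1(k,\gamma)$.

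By the Paley–Zygmund and Markov inequalities, the set
$$
\mathcal A=\{\mathcal Z\ge1/2,\ \|\nabla\log\mathcal Z\|_F\le6K_1\}
$$
has Gaussian measure at least $1/(8K_1)$. Convexity of $\log\mathcal Z$ gives $\log\mathcal Z(\Gamma)\ge-\log2-6K_1\operatorname{dist}(\Gamma,\mathcal A)$. By Gaussian isoperimetry, there is $c=c(k,\gamma,\delta)>0$ with $\mathbb P(\mathcal Z<c)\le\delta$. Therefore
$$
\mathbb P_\Sigma(F)\le\delta+c^{-1}\mathbb E_\Sigma[\mathcal Z\mathbf 1_F]\le\delta+2c^{-1}\,\mathbb E[\mathbb P_{\Sigma_V}(F)\mid\mathcal G].\qquad∎
$$
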